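# Gain-Preserving Network Approximation of Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a nonlinear system, given on a compact set of finite-energy inputs, can be uniformly approximated by tensor product neural networks whose incremental gain on that set does not exceed its own. Suppose that the outputs of both system and network must lie in a given closed subspace of $L^p$, with $1<p\le\infty$. We show that such approximations always exist if and only if $p\le2$. For each $p>2$ we construct a subspace and a system of gain one for which every finite-dimensional Lipschitz model of small error $\epsilon$ has gain at least a constant times a negative power of $\epsilon$. The gain can also be preserved when the output space has the metric approximation property, and for causal systems on $L^2$ it can be preserved by causal networks. Our construction shows that every infinite-dimensional Banach space, including Hilbert space, contains a compact set whose Lipschitz-free space fails the approximation property.

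## I. Introduction

Let $G$ be the input-output map of a nonlinear system, taking a compact set $B$ of inputs into a Banach space $E$. For their class of input sets, Dingankar and Sandberg [1] proved that $G$ is a uniform limit of tensor product networks

$$M(x)=\sum_{i}\sum_{j}c_{ij}\,u_{ij}[y_{ij}(x)]\,v_i,\qquad v_i\in E, \tag{1}$$

exactly when it is continuous. They did not need $E$ to have a basis. But a model that is to replace $G$ in a feedback loop needs more than a small error. The small-gain theorem [2], [3] certifies the loop through the incremental gain

$$\gamma(G)=\sup_{x,z\in B,\ x\ne z}\frac{\|Gx-Gz\|}{\|x-z\|},$$

and a uniformly small error gives no control of $\gamma(M)$.

Suppose for the moment that $E$ has a monotone basis $\{e_j\}$ with coefficient functionals $g_j$. Then $\sum_{j\le\ell}g_j[G(x)]e_j$ is close to $G$ for large $\ell$ and has no greater gain. Its coefficients are not networks, however, and approximating them one at a time loses the bound on the gain of the sum. Without a basis even the truncation is unavailable. Can one nevertheless make $M$ arbitrarily close to $G$ with $\gamma(M)\le\gamma(G)$, or at least with $\gamma(M)$ bounded?

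Our principal result answers this when $B$ is an arbitrary compact subset of a Hilbert space and $E$ is a closed subspace of $L^p(\mathbb R_+)$, $1<p\le\infty$. Such a subspace describes outputs subject to linear constraints, which the network must respect. For $p\le2$ the gain can always be preserved, whether or not $E$ has a basis. For each $p>2$ there are a subspace and a system of gain one for which the gain of an $\epsilon$-accurate network must grow like a power of $1/\epsilon$. So the lack of a basis, which is harmless in [1], can be a real obstruction when the gain matters.

This threshold follows from more general results. For Hilbert inputs and reflexive $E$, bounded gain can always be improved to no loss of gain at all (Theorem 1). For causal systems on $L^2$, the networks can be taken to be causal (Theorem 2). The counterexample can be placed in any infinite-dimensional input space, and in a subspace of any output space of cotype index greater than 2. It also applies to models with nonlinear Lipschitz decoders (Theorem 3).

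For maps between Euclidean spaces, networks of gain at most one are known to be universal [4], [5]. There Kirszbraun's extension theorem is available, whereas a Lipschitz map from a subset of Hilbert space into $L^p$, $2<p<\infty$, may have no Lipschitz extension at all [6]. Approximation with bounded gain for all $E$ and all Lipschitz $G$ amounts to the bounded approximation property of the Lipschitz-free space $\mathcal F(B)$; see [7], [8]. This property holds for subsets of finite-dimensional spaces [9]. The compact counterexamples of [10] and [11] start from a Banach space without the approximation property, and lie in spaces containing it. They therefore say nothing about Hilbert space. The recent counterexample [12] is uniformly discrete and not compact. We have found neither a counterexample in Hilbert space nor the threshold at $p=2$ for approximation in the literature.

## II. Preliminaries

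All spaces are real. The letter $B$ denotes a compact subset of a normed space, with at least two points, and $E$ denotes a Banach space. For $F:B\to E$ we write $\|F\|_B=\sup_{x\in B}\|Fx\|$. The gain $\gamma(F)$ is always taken on the set of inputs under discussion.

A *finite sum* is a map $\sum_{i\le\ell}f_i(\cdot)v_i$ with $f_i:B\to\mathbb R$ Lipschitz and $v_i\in E$. Every map (1) of finite gain is a finite sum, whatever the $u_{ij}$ and $y_{ij}$ are. A *finite-dimensional model* is a map $\Gamma\circ\Phi$, where $\Phi:B\to\mathbb R^m$ and $\Gamma:\Phi(B)\to E$ are Lipschitz. No bound is placed on $m$ or on the two Lipschitz constants. Finite sums are finite-dimensional models.

Let $H$ be a separable Hilbert space with norm $|\cdot|$. For $B\subset H$, let $\hat B$ be the closed convex hull of $B$, which is compact. Fix any $u\in C^1(\mathbb R)$ that is not a polynomial, for instance $\exp$ or $\tanh$. Let $\mathcal T$ be the set of networks

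$$\sum_{i=1}^{\ell}u(\langle a_i,x\rangle+b_i)\,v_i,\qquad a_i\in H,\ b_i\in\mathbb R,\ v_i\in E .$$

Let $\mathcal S$ be the algebra of functions $g(\langle a_1,x\rangle,\dots,\langle a_m,x\rangle)$ with $m$ arbitrary and $g\in C^1(\mathbb R^m)$. Let $\mathcal S\otimes E$ be the set of finite sums with coefficients in $\mathcal S$.

The space $E$ has the *metric approximation property* if finite-rank linear contractions approximate its identity uniformly on compact sets. Spaces with a monotone basis have this property, as do all $L^p$, $1\le p\le\infty$. We call $E$ *2-convex* if its modulus of convexity satisfies $\delta(t)\ge ct^2$ for some $c>0$. Such spaces are reflexive, and they include every closed subspace of $L^p$, $1<p\le2$. The *cotype index* of a Banach space is the infimum of the $q\in[2,\infty]$ for which it has cotype $q$. For $L^p(\mathbb R_+)$ with $p\ge2$ it equals $p$.

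We use four known results.

1. ([13, Theorem 4.1].) Sums $\sum_i c_iu(w_i\cdot s+b_i)$ approximate any $g\in C^1(\mathbb R^m)$, together with its first derivatives, uniformly on compact sets. Hence for $F\in\mathcal S\otimes E$ there is an $M\in\mathcal T$ with $\|F-M\|_B+\gamma(F-M)$ as small as we please. Its vectors $a_i$ lie in the span of those used by $F$.
2. (Ball [14].) A Lipschitz map from a subset of a Hilbert space into a 2-convex space extends to a Lipschitz map on the whole Hilbert space.
3. ([15].) A Lipschitz map from a subset of $\mathbb R^m$ into any Banach space extends to a Lipschitz map on $\mathbb R^m$.
4. (Schoenberg [16].) The space $\mathbb R^m$ with the metric $|s-s'|^{1/2}$ embeds isometrically in $H$, if $H$ is infinite dimensional.

## III. Characterization of Gain-Preserving Approximation

### A. The approximation theorem

**Theorem 1** *Let $B\subset H$ be compact, let $E$ be reflexive, and let $G:B\to E$ be Lipschitz. The following are equivalent.*

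1. *$G$ is a uniform limit of finite sums whose gains are bounded.*
2. *For every $\epsilon>0$ there is an $M\in\mathcal T$ with $\|G-M\|_B<\epsilon$ and $\gamma(M)\le\gamma(G)$.*

*Proof:* Only (1) ⇒ (2) needs an argument. Constant maps are networks, so we may assume that $\gamma(G)=1$. We may also assume that $E$ is separable.

The first tool is a gradient along a measure. The idea is that of the tangent space to a measure in [17].

Let $\mu$ be a finite Borel measure on $B$, and let $f:B\to\mathbb R$ be Lipschitz. Call a sequence $f_k\in\mathcal S$ *admissible for $f$* if $f_k\to f$ uniformly on $B$ and the gradients $\nabla f_k$ are uniformly bounded on $\hat B$. Consider the admissible sequences whose gradients converge in $L^2(\mu;H)$, and let $\mathcal D(f)$ be the closure of the set of their limits.

**Lemma 1** *The set $N=\mathcal D(0)$ is a closed subspace of $L^2(\mu;H)$, invariant under multiplication by bounded Borel functions. There is a linear map $f\mapsto\nabla_\mu f\in N^\perp$ such that*

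*(i) $\mathcal D(f)=\nabla_\mu f+N$;*

*(ii) $|\nabla_\mu f|\le\gamma(f)$ almost everywhere;*

*(iii) if $f_k\to f$ uniformly and $\sup_k\gamma(f_k)<\infty$, then $\nabla_\mu f_k\to\nabla_\mu f$ weakly.*

*Proof of the Lemma:* Convex combinations of the tails of an admissible sequence are admissible. By Mazur's theorem, $\mathcal D(f)$ therefore contains every weak limit point of the gradients of an admissible sequence.

Extend $f$ to $H$ with the same Lipschitz constant, by McShane's formula. Compose the extension with finite-rank orthogonal projections that tend strongly to the identity, and mollify in their ranges. This gives an admissible sequence with $|\nabla f_k|\le\gamma(f)$. A weak limit point of its gradients is an element $\xi_f\in\mathcal D(f)$ with $|\xi_f|\le\gamma(f)$ a.e.

Admissibility respects linear combinations, so $N$ is a subspace and $\mathcal D(f)=\xi_f+N$. If $f_k$ is admissible for $0$ and $g\in\mathcal S$, then $gf_k$ is admissible for $0$, and $\nabla(gf_k)=g\nabla f_k+f_k\nabla g$. Thus $gN\subset N$. Since $\mathcal S$ is dense in $C(B)$, the same holds for every bounded Borel $g$.

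The orthogonal projection $\Pi$ onto $N^\perp$ therefore commutes with multiplication by indicator functions. Hence $\int_A|\Pi\xi|^2d\mu\le\int_A|\xi|^2d\mu$ for all Borel $A$, that is, $|\Pi\xi|\le|\xi|$ a.e. Put $\nabla_\mu f=\Pi\xi_f$. This gives (i), (ii) and linearity.

For (iii), fix $b\in N^\perp$. By the construction above we can choose $g_k\in\mathcal S$ with

$$\|g_k-f_k\|_B\le\tfrac1k,\qquad |\nabla g_k|\le\gamma(f_k),\qquad \Big|\int\langle\nabla g_k-\nabla_\mu f_k,b\rangle\,d\mu\Big|\le\tfrac1k .$$

The sequence $g_k$ is admissible for $f$, so all weak limit points of $\nabla g_k$ lie in $\nabla_\mu f+N$. Therefore $\int\langle\nabla_\mu f_k,b\rangle d\mu\to\int\langle\nabla_\mu f,b\rangle d\mu$. ∎

The second tool is a standard minimax principle.

**Lemma 2** *Let $\Omega$ be a compact metric space and $\mathcal C$ a convex set. For $F\in\mathcal C$ let $q_F\in C(\Omega)$, with $q_F(\omega)$ convex in $F$ for each $\omega$. If $\inf_F\int q_F\,d\nu\le1$ for every probability measure $\nu$ on $\Omega$, then $\inf_F\max_\Omega q_F\le1$.*

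*Proof of the Lemma:* Otherwise, for some $\eta>0$, the convex set $\{g\in C(\Omega):g\ge q_F\text{ for some }F\}$ misses the open convex set $\{g:\max g<1+\eta\}$. A functional separating them is positive. After normalization it is a probability measure $\nu$ with $\int q_Fd\nu\ge1+\eta$ for all $F$. ∎

We return to the theorem. Give the unit ball of $H$ its weak topology, and let $\Omega(B)$ be the closure of

$$\{(x,z,(x-z)/|x-z|):x,z\in B,\ x\ne z\}$$

in the product of $B\times B$ with this ball. It is compact and metrizable. For $F\in\mathcal S\otimes E$ put

$$\Delta F(x,z,v)=\int_0^1DF(z+s(x-z))\,v\;ds .$$

This is continuous on $\Omega(B)$, because $F$ depends on finitely many linear functionals. It equals $(Fx-Fz)/|x-z|$ when $x\ne z$, and $DF(x)v$ when $x=z$. Hence $\gamma(F)=\max\|\Delta F\|$.

Fix $\epsilon>0$ and let $\mathcal C=\{F\in\mathcal S\otimes E:\|F-G\|_B<\epsilon\}$. We check the hypothesis of Lemma 2 for $q_F=\|\Delta F\|$. Let $\nu$ be a probability measure on $\Omega(B)$, and let $\mu$ be the $x$-marginal of its restriction to $\{x=z\}$. For Lipschitz $f:B\to\mathbb R$ define

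$$\Delta_\mu f(x,z,v)=\begin{cases}(f(x)-f(z))/|x-z|,&x\ne z,\\ \langle\nabla_\mu f(x),v\rangle,&x=z.\end{cases}$$

Then $|\Delta_\mu f|\le\gamma(f)$ $\nu$-a.e. If $f_k\to f$ uniformly with bounded gains, then $\Delta_\mu f_k\to\Delta_\mu f$ weakly in $L^2(\nu)$. This follows from Lemma 1(iii) on $\{x=z\}$ and from bounded convergence elsewhere.

For a finite sum $F=\sum f_iv_i$ put $\Delta_\mu F=\sum(\Delta_\mu f_i)v_i$. For $e\in E^*$ we have $e(\Delta_\mu F)=\Delta_\mu(e\circ F)$. A countable norming set of functionals gives $\|\Delta_\mu F\|\le\gamma(F)$ a.e.

Now let $F_k\to G$ be as in Condition 1. The sequence $\Delta_\mu F_k$ is bounded in the reflexive space $L^2(\nu;E)$, so a subsequence converges weakly to some $\zeta$. For each $e\in E^*$,

$$e(\zeta)=\Delta_\mu(e\circ G),\qquad\text{so}\qquad|e(\zeta)|\le\|e\|\ \text{ a.e.}$$

Hence $\|\zeta\|\le1$ a.e. Given $\eta>0$, Mazur's theorem provides a convex combination $F=\sum f_iv_i$ of the $F_k$ with

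$$\|F-G\|_B<\epsilon,\qquad\int\|\Delta_\mu F\|\,d\nu<1+\eta .$$

Keep this $F$ fixed. By Lemma 1(i), each $f_i$ has an admissible sequence $f_{i,k}$ whose gradients converge to a limit as close as we please to $\nabla_\mu f_i$. Put $F^{(k)}=\sum_if_{i,k}v_i$. Then $F^{(k)}\in\mathcal C$ for large $k$, and $\Delta F^{(k)}\to\Delta_\mu F$ boundedly on $\{x\ne z\}$. With the limits of the gradients chosen close enough,

$$\limsup_k\int\|\Delta F^{(k)}\|\,d\nu\le\int\|\Delta_\mu F\|\,d\nu+\eta<1+2\eta .$$

Thus Lemma 2 applies, and $\mathcal C$ contains maps of gain less than $1+\eta$ for every $\eta>0$. By Result 1 it contains such networks. Dividing by $1+\eta$ gives a network of gain at most one, with error less than $\epsilon+\eta(\|G\|_B+\epsilon)$. Since $\epsilon$ and $\eta$ are arbitrary, Condition 2 holds. ∎

**Corollary 1** *Suppose that $E$ is 2-convex or has the metric approximation property. Then Condition 2 holds for every compact $B\subset H$ and every Lipschitz $G:B\to E$.*

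*Proof:* If $E$ is 2-convex, it is reflexive, and $G$ extends to a Lipschitz map on $H$ by Result 2. Appendix A then gives Condition 1. In the other case, choose a finite-rank contraction $T$ with $\|TG-G\|_B<\epsilon/2$. Apply Theorem 1 to the finite sum $TG$, with the range of $T$ as the output space. ∎

*Comment.* Theorem 1 resembles Grothendieck's theorem that a reflexive space with the approximation property has the metric approximation property. The Hilbert structure of the inputs is what makes the projection $\Pi$ a pointwise contraction.

### B. Causal networks

Let $H$ and $E$ be $L^2$ spaces of vector-valued signals on $\mathbb R_+$, each with finitely many channels. Let $P_t$ denote truncation to $[0,t]$. We say that $G$ has *causal gain at most $\gamma$* on $B$ if

$$\|P_t(Gx-Gz)\|\le\gamma\,|P_t(x-z)|,\qquad t\ge0,\quad x,z\in B .$$

A network in $\mathcal T$ is *causal* if for each $i$ there is a time after which $a_i$ vanishes and before which $v_i$ vanishes.

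**Theorem 2** *Let $B\subset H$ be compact, $G:B\to E$ and $\gamma>0$. Then $G$ has causal gain at most $\gamma$ on $B$ if and only if it is a uniform limit on $B$ of causal networks that have causal gain at most $\gamma$ on $B$.*

*Proof:* The defining inequality passes to limits, which proves sufficiency. For necessity take $\gamma=1$. Then $G$ is Lipschitz and $G(B)$ is compact.

Let $h=1/m$. For $1\le i\le m^2$, replace a signal on $[ih,(i+1)h)$ by its mean over $[(i-1)h,ih)$, and set it to zero elsewhere. These operations are contractions that tend strongly to the identity as $m\to\infty$. So $G$ is uniformly close to a map $\sum_{l\le r}g_l(\cdot)v_l$ with the following properties. The $v_l$ are orthonormal, $v_l$ vanishes before a time $s_l$, and $s_1\le\dots\le s_r$. With $Q_l=P_{s_l}$, Bessel's inequality gives

$$\sum_{i\le l}|g_i(x)-g_i(z)|^2\le|Q_l(x-z)|^2,\qquad1\le l\le r. \tag{2}$$

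In particular $g_1,\dots,g_l$ may be regarded as functions on $B_l=Q_lB$, a compact subset of $H_l=Q_lH$.

It suffices to find, for any $\epsilon,\eta>0$, functions $f_l\in\mathcal S$ depending only on $Q_lx$ such that $\|f_l-g_l\|_B<\epsilon$ and each $(f_1,\dots,f_l):B_l\to\mathbb R^l$ has gain less than $1+\eta$. Indeed, by Result 1 the $f_l$ can then be taken to be scalar networks with vectors $a_i\in H_l$. The network $M=(1+\eta)^{-1}\sum f_lv_l$ is causal, and

$$\|P_t(Mx-Mz)\|^2\le(1+\eta)^{-2}\sum_{l:\,s_l<t}|f_l(x)-f_l(z)|^2\le|P_t(x-z)|^2 .$$

We apply Lemma 2 on the disjoint union of the spaces $\Omega(B_l)$, using the function $|\Delta(f_1,\dots,f_l)|$ on the $l$th. Let $\nu$ be a probability measure on this union. Let $\nu_l$ be the $x$-marginal of its restriction to the set $\{x=z\}$ in $\Omega(B_l)$. Every measure on $B_l$ is the image of one on $B$. So there is a finite measure on $B$ whose image $\mu_l$ under $Q_l$ dominates $\nu_l$ for every $l$. Write $\mathcal D_l$, $N_l$ and $\nabla_l$ for the objects of Lemma 1 associated with $B_l$ and $\mu_l$.

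We construct inductively $d_l\in\mathcal D_l(g_l)$ such that, for $\mu_l$-almost every $x$,

$$\sum_{i\le l}\langle d_i(Q_ix),v\rangle^2\le|v|^2,\qquad v\in H_l. \tag{3}$$

The step is a form of Parrott's completion argument [18]. Suppose that $d_1,\dots,d_{l-1}$ have been found. Then

$$\sigma_x(v)=\Big(|v|^2-\sum_{i<l}\langle d_i(Q_ix),v\rangle^2\Big)^{1/2}$$

is a seminorm on $H_l$ for almost every $x$. Composition with $Q_i$ preserves admissibility, so $d_i\circ Q_i\in\mathcal D_l(g_i)$ for $i<l$. Since $N_l^\perp$ is invariant under multiplication by indicator functions, each $b\in N_l^\perp$ satisfies $\langle d_i\circ Q_i,b\rangle=\langle\nabla_lg_i,b\rangle$ a.e.

Apply Lemma 1(ii) to the combinations $\sum_{i\le l}\alpha_ig_i$ with rational $\alpha_i$. By (2), almost everywhere we have $\sum_{i\le l}\langle\nabla_lg_i,v\rangle^2\le|v|^2$ for all $v$. Consequently

$$|\langle\nabla_lg_l(x),b(x)\rangle|\le\sigma_x(b(x))\quad\text{a.e.},\qquad b\in N_l^\perp .$$

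By the Hahn–Banach theorem, the functional $b\mapsto\int\langle\nabla_lg_l,b\rangle d\mu_l$ extends from $N_l^\perp$ to $L^2(\mu_l;H_l)$, dominated by the seminorm $\int\sigma_x(b(x))\,d\mu_l$. Let $d_l$ represent the extension. Then $d_l\in\nabla_lg_l+N_l=\mathcal D_l(g_l)$. Testing with $b=1_Av$, for $v$ in a countable dense set, gives $|\langle d_l(x),v\rangle|\le\sigma_x(v)$ a.e. This is (3).

For each $l$, choose a sequence admissible for $g_l$ whose gradients converge to a limit close to $d_l$. Along these sequences, the limit superior of the integral in Lemma 2 is at most one plus an arbitrarily small amount. This follows from (3) on $\{x=z\}$, and from (2) and bounded convergence elsewhere. Lemma 2 now supplies the $f_l$. ∎

### C. Systems whose approximations have unbounded gain

**Theorem 3** *Let $X$ be an infinite-dimensional Banach space, and let $Y$ be a Banach space of cotype index $p\in(2,\infty]$. There are a compact set $B\subset X$, a closed subspace $E\subset Y$, a map $G:B\to E$ with $\gamma(G)=1$, and constants $c,\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$, then every finite-dimensional model $M:B\to E$ with $\|G-M\|_B\le\epsilon$ satisfies*

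$$\gamma(M)\ge c\,\epsilon^{-(1-2/p)/128}.$$

*Proof:* We build a trace that equals one on $G$ and vanishes on all finite-dimensional models. The telescoping of traces is Enflo's method [19], and the two crossed partitions in Step 1 follow Szankowski [20]. Differentiating a product measure, as in Step 3, is an idea of Godefroy and Kalton [7]. The new ingredient is a Hilbertian metric for which these devices still give a summable series.

Put $\kappa=(1-2/p)/64$. Constants $C$ do not depend on $n$ or on the maps under consideration.

**Step 1: Lines and blocks.** We use real arrays $x=(x_j)$ indexed by the finite binary strings $j$. *Level $n$* consists of the strings of length $|j|=n$. Let $e_j$ be the unit arrays and $e_j^*$ the coordinate functionals. Let $j'$ be $j$ with its last digit removed.

For $n\ge1$ let $I_n=\{(j,\sigma):|j|=n,\ \sigma=\pm1\}$. For $a=(j,\sigma)$ put

$$t_a=e_j^*+\sigma e_{j'}^*,\qquad y_a=e_j-\sigma e_{j'} .$$

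The *color* of $a\in I_n$ is the triple consisting of the parity of $n$, the last digit of $j$, and $\sigma$. Number the colors $1,\dots,8$. Let

$$s_n=\max(0,\lfloor(n-2)/8\rfloor),\qquad k_n=2^{s_n}\ge2^{(n-9)/8}.$$

The *active positions* of color $c$ in $I_n$ are $c+8i$, $0\le i<s_n$. They are at most $n-2$. Different colors have disjoint active positions, even for different $n$.

Two indices in $I_n$ of the same color lie in the same *line* if their strings agree off the active positions. They lie in the same *block* if their strings agree at the active positions. Thus a line has $k_n$ elements, which lie in $k_n$ different blocks. Define the seminorms

$$\rho_n(x)=\Big(\sum_{a\in I_n}t_a(x)^2\Big)^{1/2},\qquad\lambda_n(x)=\sum_{\text{blocks }Q\subset I_n}\Big(\sum_{a\in Q}t_a(x)^2\Big)^{1/2}.$$

Note that $\rho_n\le\lambda_n$.

A line $A\subset I_n$ carries $k_n$ orthogonal Walsh functions $\chi:A\to\{\pm1\}$. For each line and each of these put

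$$\psi=k_n^{-1/2}\sum_{a\in A}\chi(a)t_a,\qquad h=k_n^{-1/2}\sum_{a\in A}\chi(a)y_a .$$

Let $\Psi_n$ be the set of the $2^{n+1}$ pairs $(\psi,h)$ so obtained. We have

$$\sum_{\Psi_n}\psi(x)^2=\rho_n(x)^2,\qquad|\psi(x)|\le k_n^{-1/2}\lambda_n(x). \tag{4}$$

Orthogonality also gives $\sum_{\Psi_n}\psi\otimes h=\sum_{I_n}t_a\otimes y_a$. Summing over $\sigma$ first, we obtain

$$2^{-n-1}\sum_{\Psi_n}\psi\otimes h=2^{-n}\sum_{|j|=n}e_j^*\otimes e_j-2^{-(n-1)}\sum_{|j|=n-1}e_j^*\otimes e_j. \tag{5}$$

**Lemma 3** *If $(\psi,h)\in\Psi_n$, then $\lambda_m(h)=0$ for $|m-n|>1$, and $\sum_m\lambda_m(h)\le10$.*

*Proof of the Lemma:* Let $h$ come from the line $A$. As $(j,\sigma)$ runs over $A$, the strings $j$ are distinct, and so are the strings $j'$. The only indices $a$ at which $t_a(h)$ can be nonzero are the following.

- The index $(j,\sigma)$ itself. Here $t_a(h)=0$, because $t_a(y_a)=0$.
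- The index $(j,-\sigma)$. Here $|t_a(h)|=2k_n^{-1/2}$.
- The indices $(\bar j,\pm1)$, $(j0,\pm1)$, $(j1,\pm1)$ and, if $n\ge2$, $(j',\pm1)$, where $\bar j$ is $j$ with its last digit changed. Here $|t_a(h)|=k_n^{-1/2}$.

The last two items describe at most nine families of $k_n$ indices. Each family has a single color, different from that of $A$. Its strings differ only at the active positions of $A$. So each family lies in a single block. The Euclidean norms of $t_a(h)$ over the families add up to at most $2+8$. ∎

**Step 2: The inputs.** A functional $\psi$ from $\Psi_n$ is the sum of a functional on level $n$ and one on level $n-1$, each of Euclidean norm one. For $n\ge0$, list the level-$n$ parts of the functionals from $\Psi_n$ and $\Psi_{n+1}$, with $\Psi_0$ empty, together with the coordinate functionals of level $n$. The list has at most $7\cdot2^n$ members.

For $\xi\in\mathbb R^{2^n}$ let $R_n(\xi)$ be the largest absolute value of a listed functional at $\xi$. Put $\tau_n=n+3$, and write $x^{(n)}$ for level $n$ of $x$. Let

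$$K=\{x:R_n(x^{(n)})\le2\tau_n\text{ for all }n\ge0\},$$

$$d(x,z)^2=\sum_{n\ge1}4^{-n}\big[\rho_n(x-z)^2+\lambda_n(x-z)\big].$$

On $K$ the $n$th term is $O(n^22^{-n})$, and the $t_a$ separate points. So $d$ is a metric that induces the product topology, and $K$ is compact. Applying Result 4 to each block and taking an orthogonal sum, we see that $(K,d)$ embeds isometrically in Hilbert space.

By Appendix B, $K$ can therefore be identified with a compact set $B\subset X$ whose metric $d_X$ satisfies

$$\frac{d}{32\Lambda(d)^2}\le d_X\le d,\qquad\Lambda(s)=3+\max(0,\log_2(1/s)). \tag{6}$$

From now on gains are taken with respect to $d_X$. A map of gain $L$ is also $L$-Lipschitz for $d$.

**Step 3: Derivatives of a measure.** The function $R_n$ is 1-Lipschitz. Under the standard Gaussian measure,

$$\Pr(R_n>\tau_n)\le14\cdot2^ne^{-\tau_n^2/2}\le\tfrac12 .$$

Multiply the Gaussian density by $\min(1,\max(0,2-R_n/\tau_n))$ and normalize. This gives a Lipschitz probability density $r_n$ supported in $\{R_n\le2\tau_n\}$. The normalizing factor is at most 2, so

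$$\int|\partial_\xi r_n|\le2(1+1/\tau_n)|\xi|\le3|\xi| .$$

Let $\mu$ be the product of these measures, a probability measure on $K$. For a finitely supported array $y$, let $m_y=-\partial_y\mu$ be the signed measure on $K$ obtained by differentiating the densities. It is linear in $y$ and has total mass zero. Its total variation is at most $3\sum_n|y^{(n)}|$. For every bounded Borel function $f$ on $K+[-1,1]y$,

$$\int f\,dm_y=\lim_{s\to0}\frac1s\int[f(x+sy)-f(x)]\,d\mu(x). \tag{7}$$

**Lemma 4** *If $f:K\to\mathbb R$ is 1-Lipschitz for $d$ and $(\psi,h)\in\Psi_n$, then $\big|\int f\,dm_h\big|\le62\cdot2^{-n}$.*

*Proof of the Lemma:* Put

$$\|y\|_*=\Big(\sum_m4^{-m}\rho_m(y)^2\Big)^{1/2}+2^n\sum_m4^{-m}\lambda_m(y).$$

Since $\sqrt s\le2^ns+2^{-n-2}$, we have $d(x,z)\le\|x-z\|_*+2^{-n-2}$. The function

$$f_1(x)=\inf_{z\in K}\,[f(z)+\|x-z\|_*],\qquad x\in K+\mathbb Rh,$$

is thus 1-Lipschitz for $\|\cdot\|_*$ and within $2^{-n-2}$ of $f$ on $K$. Lemma 3 gives $\|h\|_*\le60\cdot2^{-n}$, so (7) gives $|\int f_1\,dm_h|\le60\cdot2^{-n}$. The total variation of $m_h$ is at most 6, so $f-f_1$ contributes at most $2\cdot2^{-n}$. ∎

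**Step 4: The system.** Let $w_n(x)$ be the vector of the $2^{n+1}$ numbers $\psi(x)$ from $\Psi_n$. Let $x,z\in K$ and $d=d(x,z)$. The definition of $K$ and (4) give

$$\|w_n(x-z)\|_\infty\le\min\big(8\tau_n,\ k_n^{-1/2}\lambda_n(x-z)\big)\le(8\tau_n)^{1/2}k_n^{-1/4}\,2^nd,$$

$$\|w_n(x-z)\|_2=\rho_n(x-z)\le\min(2^nd,\ 4^nd^2).$$

We interpolate with $\|w\|_p\le\|w\|_2^{2/p}\|w\|_\infty^{1-2/p}$. This is where $p>2$ is used. Since $k_n^{-(1-2/p)/4}\le C2^{-2\kappa n}$, we get

$$2^{(\kappa-1)n}\|w_n(x-z)\|_p\le\min\big(Cn^{1/2}2^{-\kappa n}d,\ 4^nd^2\big). \tag{8}$$

If $d\ge8^{-n}$, then $\Lambda(d)\le3n+3$, and by (6) the first bound is at most $Cn^{5/2}2^{-\kappa n}d_X$. If $d<8^{-n}$, the second bound is at most $2^{-n/2}d^{7/6}\le C2^{-n/2}d_X$. So the sum over $n$ of the left side of (8) is at most $Cd_X(x,z)$.

Let $T_n:\ell_p^{2^{n+1}}\to Y$ be the maps of Appendix B, and define

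$$Wx=\sum_{n\ge1}2^{(\kappa-1)n}\,T_nw_n(x).$$

Let $E$ be the closure of the image under $W$ of the finitely supported arrays. By the preceding estimate, and since $0\in K$, the map $W$ is defined and Lipschitz on $B$. The truncations of $x\in K$ to finitely many levels belong to $K$ and converge to $x$. Hence $W(B)\subset E$.

By Appendix B, each $\psi$ from $\Psi_n$ defines a functional on $E$, through $Wx\mapsto\psi(x)$, with

$$\|\psi\|_{E^*}\le4\cdot2^{(1-\kappa)n}. \tag{9}$$

Inverting the Walsh transform expresses the $t_a$, and hence the $e_j^*$, in terms of these. So $e_j^*$ also defines a functional on $E$, of norm at most $C4^{|j|}$.

**Step 5: The trace.** For Lipschitz $F:B\to E$ and $n\ge0$ put

$$\beta_n(F)=2^{-n}\sum_{|j|=n}\int e_j^*(Fx)\,dm_{e_j}(x).$$

By (7) and the bounds just noted,

$$\beta_n(W)=1,\qquad|\beta_n(F)|\le C4^n\|F\|_B. \tag{10}$$

By (5),

$$\beta_n(F)-\beta_{n-1}(F)=2^{-n-1}\sum_{\Psi_n}\int\psi(Fx)\,dm_h(x). \tag{11}$$

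Lemma 4 and (9) bound this by $248\cdot2^{-\kappa n}\gamma(F)$. Hence $\beta(F)=\lim_n\beta_n(F)$ exists, and

$$|\beta(F)-\beta_n(F)|\le C2^{-\kappa n}\gamma(F). \tag{12}$$

By (10) and (12), $\beta(F_k)\to\beta(F)$ whenever $F_k\to F$ uniformly with bounded gains.

We claim that $\beta(M)=0$ for every finite-dimensional model $M$. First let $M=f(\cdot)Wy$, with $f$ Lipschitz and $y$ finitely supported. Then $\beta_n(M)=0$ for large $n$. By density and the continuity just noted, $\beta$ vanishes on all finite sums. Next let $M=\Gamma\circ\Phi$. By Result 3 and Appendix A, $\Gamma$ is a uniform limit on $\Phi(B)$ of finite sums $\Gamma_k$ with bounded gains. The finite sums $\Gamma_k\circ\Phi$ converge uniformly to $M$ with bounded gains, which proves the claim.

If such an $M$ satisfies $\|W-M\|_B\le\epsilon$, then (10) and (12) give

$$1=\beta_n(W)\le C4^n\epsilon+C2^{-\kappa n}\gamma(M)\qquad\text{for all }n\ge0 .$$

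For small $\epsilon$, take the largest $n$ with $C4^n\epsilon\le\frac12$. This yields $\gamma(M)\ge c\,\epsilon^{-\kappa/2}$. The theorem follows with $G=W/\gamma(W)$. ∎

Corollary 1 and Theorem 3 together give the threshold.

**Corollary 2** *Let $H$ be infinite dimensional and $1<p\le\infty$. The following are equivalent.*

1. *For every compact $B\subset H$, every closed subspace $E\subset L^p(\mathbb R_+)$ and every Lipschitz $G:B\to E$, there are networks in $\mathcal T$ that converge uniformly to $G$ and have gain at most $\gamma(G)$.*
2. *For all such $B$, $E$ and $G$, there are finite-dimensional models with values in $E$ that converge uniformly to $G$ and have bounded gains.*
3. *$p\le2$.*

For the next result, recall from [7] that $\mathcal F(B)$ is the closed span of the point evaluations $\delta_x$ in the dual of the space of Lipschitz functions vanishing at a base point. A Banach space has the *approximation property* if finite-rank operators approximate its identity uniformly on compact sets.

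**Corollary 3** *A Banach space $X$ is finite dimensional if and only if $\mathcal F(B)$ has the approximation property for every compact $B\subset X$.*

*Proof:* The finite-dimensional case is in [9]. Otherwise take $B$ and $W$ as above, say with $Y=\ell_4$, and use $0\in K$ as base point. Let $\hat W:\mathcal F(B)\to E$ be the bounded linear map with $\hat W\delta_x=Wx$.

The measures $m_y$ belong to $\mathcal F(B)$. By Lemma 4, the elements $2^{(1-\kappa/2)n}m_h$, with $n\ge1$ and $(\psi,h)\in\Psi_n$, form a null sequence. Suppose that a finite-rank operator $T$ moves each of them, and also $m_{e_\emptyset}$, by at most $\eta$.

The map $Fx=\hat WT\delta_x$ is a finite sum, so $\beta(F)=0$. Also $\int F\,dm_y=\hat WTm_y$. Then (9) and (11) give

$$1=|\beta(W)-\beta(F)|\le C\eta\Big(1+\sum_n2^{-\kappa n/2}\Big),$$

which is false for small $\eta$. ∎

*Comment.* The example can be placed in the setting of [1]. Let $X\subset L^2(\mathbb R_+)$ be the closed span of the nonnegative integer translates of a smooth bump supported in $[0,1]$. On $X$ the energy norm controls both the amplitude and the slope of a signal. So $B$ consists of uniformly bounded, uniformly Lipschitz signals, and the weighted norms of [1] induce the same topology on it. The theorem of [1] then provides arbitrarily good approximations to $G$, and Theorem 3 shows that their gains in the energy norm must diverge. If instead we take $X=L^2[0,1]$ and $Y=L^p[1,\infty)$, the system is causal.

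## IV. Conclusion

For compact sets of Hilbert space inputs, tensor product networks can preserve the incremental gain whenever the output space is 2-convex or has the metric approximation property. For causal systems on $L^2$, causal networks can do so. On the other hand, every space of cotype index greater than 2 has a closed subspace in which no sequence of finite-dimensional models converging to a certain system has bounded gain. For closed subspaces of $L^p$ with $1<p\le\infty$, the dividing line is exactly $p=2$.

These results have limits. The gain is controlled on the given input set, not on the whole input space. The obstruction in Theorem 3 depends on keeping the model's outputs in $E$; for Hilbert inputs, Corollary 1 removes it if they may range over all of $L^p$. We have not settled the case of general closed subspaces of $L^1$, and the exponent in Theorem 3 has not been optimized. The positive results give no bound on the size of the networks.

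## Appendix A

*Approximation of Maps That Extend*

Let $B$ be a compact subset of a separable Hilbert space $H$, possibly finite dimensional, and let $G:H\to E$ be $L$-Lipschitz. We show that $G$ is a uniform limit on $B$ of finite sums of gain at most $L+1$.

Given $\delta>0$, choose a finite-rank orthogonal projection $P$ with $|x-Px|\le\delta$ on $B$. Let $\phi$ be a smooth probability density on $PH$ supported in the ball of radius $\delta$. The map $x\mapsto(G*\phi)(Px)$, with the convolution taken in $PH$, is $L$-Lipschitz and within $2L\delta$ of $G$ on $B$.

The closed $\delta$-neighborhood of $P\hat B$ in $PH$ is compact. On it, replace $G$ by a finite-valued Borel function within $\eta$ of $G$. On the convex set $P\hat B$, this changes the convolution by at most $\eta$ and its derivative by at most $\eta\int|\nabla\phi|$. For small $\eta$ the result is a finite sum of gain at most $L+1$, within $2L\delta+\eta$ of $G$.

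## Appendix B

*Placing the Construction in Given Banach Spaces*

The following two facts are standard, and the second is close to an embedding in [21]. We include the arguments in the form used above.

**Theorem.** *Let $Y$ be an infinite-dimensional Banach space.*

*(a) Let $p$ be either 2 or the cotype index of $Y$. For any positive integers $m_1,m_2,\dots$ there are linear maps $T_l:\ell_p^{m_l}\to Y$ such that $\|z\|_p\le\|T_lz\|\le2\|z\|_p$, and*

$$\|T_lz_l\|\le4\Big\|\sum_iT_iz_i\Big\|$$

*for every $l$ and every absolutely convergent sum.*

*(b) If $Z\subset H$ is compact, there is a linear map $J:H\to Y$ with $\|J\|\le1$ such that $\|J(a-b)\|\ge|a-b|/(32\Lambda(|a-b|)^2)$ for distinct $a,b\in Z$. Here $\Lambda$ is as in (6).*

*Proof*

(a) A closed subspace of finite codimension has the same cotype index as $Y$. By the theorems of Dvoretzky and of Maurey and Pisier [22], it therefore contains a 2-isomorphic copy of $\ell_p^m$ for every $m$.

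Choose $\eta_l>0$ with $\prod(1+\eta_l)\le2$. Given $T_1,\dots,T_{l-1}$, choose finitely many norm-one functionals that norm the span of their ranges to within the factor $1+\eta_l$. Place the range of $T_l$ in the common kernel of these functionals. Then every partial sum of $\sum T_iz_i$ has norm at most twice that of the whole sum. Subtracting consecutive partial sums gives the assertion.

(b) Choose nonzero finite-rank orthogonal projections $P_l$ with $|z-P_lz|\le2^{-l}$ on $Z$. Apply (a) with $p=2$ to the spaces $P_lH$, and put

$$J=\tfrac14\sum_{l\ge1}l^{-2}\,T_lP_l .$$

Then $\|J\|\le1$. For distinct $a,b\in Z$ and every $l$,

$$\|J(a-b)\|\ge\frac{|P_l(a-b)|}{16\,l^2}\ge\frac{|a-b|-2^{1-l}}{16\,l^2}.$$

Take the least $l\ge1$ with $2^{2-l}\le|a-b|$. Then $l\le\Lambda(|a-b|)$, and the bound follows. ∎
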